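# Private Isotonic Regression at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibrating a classifier on sensitive data leads to private isotonic regression: fitting a monotone function to $n$ examples from an ordered domain of size $m$ under $\varepsilon$-differential privacy. On a total order, the best known excess empirical risk is $O(\log m\cdot\log^2(\varepsilon n)/(\varepsilon n))$, while the known lower bound is $\Omega(\log m/(\varepsilon n))$. We close this gap for convex losses. Our algorithm satisfies pure differential privacy, runs in polynomial time, and has excess risk $O(\log m/(\varepsilon n))$ for every convex Lipschitz loss. On a partial order of width $w$ it achieves $O(w^2\log m/(\varepsilon n))$, which is optimal whenever the width is bounded. The algorithm selects all level sets of the function at once, at essentially the privacy cost of selecting one.

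## 1 Introduction

Isotonic regression fits a function that is only assumed to be monotone. It is one of the oldest nonparametric methods (Ayer et al., 1955).

**Motivating applications.** In machine learning, isotonic regression is a standard way to turn the scores of a classifier into probabilities (Zadrozny & Elkan, 2002). The calibration data are often as sensitive as the training data, and the breakpoints of the fitted function reveal individual examples. We would therefore like the fit to be differentially private.

**The open gap.** Ghazi, Kamath, Kumar and Manurangsi (2022) initiated the study of this problem. For a partial order with $m$ elements and width $w$, and a $1$-Lipschitz loss, they achieve expected excess empirical risk

$$O\!\left(\frac{w\log m\,\big(1+\log^2(\varepsilon n)\big)}{\varepsilon n}\right).$$

On a total order ($w=1$) they prove a lower bound of $\Omega(\min\{1,\log m/(\varepsilon n)\})$. When $m$ and $\varepsilon n$ are polynomially related, the numerators are $\log^3 m$ and $\log m$. To our knowledge the correct rate has remained open, even for the squared and absolute losses.

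### 1.1 Our Approach and Main Contributions

A monotone function is a nested family of level sets, each of which solves a threshold problem. Choosing these sets recursively loses two logarithmic factors. We choose them jointly, and obtain the following results.

**The optimal rate.** On a total order we achieve excess risk $O(\log m/(\varepsilon n))$ for every convex $1$-Lipschitz loss, in time polynomial in $n$ and $\log m$. This matches the lower bound for the squared and absolute losses.

**Partial orders.** For width $w$ we achieve $O(w^2\log m/(\varepsilon n))$ in time polynomial in $n$ and $m$. This is optimal for bounded width and improves the earlier bound whenever $w=o(\log^2(\varepsilon n))$. We do not determine the optimal dependence on $w$.

**A guarantee at every threshold.** We control the worst level set, and not only the average one. As a result, a single private calibration map is near-optimal for all misclassification costs simultaneously.

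## 2 Problem Statement

**Domain.** Let $P$ be a public partially ordered set with $m\ge2$ elements. Its *width* $w$ is the size of its largest antichain. A set $U\subseteq P$ is an *upper set* if $x\in U$ and $x\le x'$ imply $x'\in U$. We write $[p]=\{1,\dots,p\}$, and $(s,t]=\{s+1,\dots,t\}$ for integers $s\le t$.

**Data and loss.** A dataset consists of $n$ examples $(x_i,y_i)\in P\times[0,1]$. The loss $\ell(\cdot,y)$ is convex and $1$-Lipschitz on $[0,1]$ for each $y$. For an $L$-Lipschitz loss, all error bounds scale by $L$. The total loss of $f:P\to[0,1]$ is $\mathcal L(f)=\sum_i\ell(f(x_i),y_i)$.

**Privacy.** An algorithm is *$\varepsilon$-differentially private* ($\varepsilon$-DP) if replacing one example changes the probability of any event by a factor of at most $e^\varepsilon$ (Dwork et al., 2006). We take $\varepsilon\in(0,1]$. We use two standard facts (Dwork & Roth, 2014). Privacy parameters add under adaptive composition. Also, adding independent $\mathrm{Lap}(b/\varepsilon)$ noise to each coordinate of a vector with $\ell_1$-sensitivity $b$ is $\varepsilon$-DP.

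**Objective.** We seek an $\varepsilon$-DP algorithm that returns a monotone $\hat f:P\to[0,1]$ with small expected *excess risk*

$$\frac1n\Big(\mathcal L(\hat f)-\min_{f\text{ monotone}}\mathcal L(f)\Big).$$

Running times assume real arithmetic, exact sampling, and access to the right derivative $\ell'$ of the loss in its first argument.

## 3 Warmup: From Regression to Thresholds

For a threshold $\theta\in(0,1)$, define the *pull* on $x\in P$ and on $S\subseteq P$ by

$$g_\theta(x)=-\sum_{i:\,x_i=x}\ell'(\theta,y_i),\qquad g_\theta(S)=\sum_{x\in S}g_\theta(x).$$

By convexity, pulls are nonincreasing in $\theta$. Each example contributes a number in $[-1,1]$ to the pull on one element. Integrating the derivative gives

$$\mathcal L(f)=\mathcal L(0)-\int_0^1 g_\theta(\{f>\theta\})\,d\theta. \tag{1}$$

Each level set should thus be an upper set of nearly maximal pull. We define the *regret* of an upper set $U$ as

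$$\operatorname{reg}_\theta(U)=\max_{U'\text{ upper}}g_\theta(U')-g_\theta(U).$$

### 3.1 One Threshold at a Time

On a total order, a single level set can be chosen privately with regret $O(\log m/\varepsilon)$. Ghazi et al. (2022) choose the level set at $1/2$ and recurse on both sides, for about $\log(\varepsilon n)$ rounds. The rounds share the privacy budget, which costs one logarithmic factor. Their errors are added, which costs the other.

### 3.2 All Thresholds at Once: PrivIso

Our algorithm first calls AllCuts (Section 5), which returns nested upper sets of small regret for a whole grid of thresholds. These sets confine each value $\hat f(x)$ to a short interval, its *cell*. The cells are short enough for a crude bisection to finish the job.

> **Algorithm 1: PrivIso**
>
> 1. Let $\theta_r=r/(m+1)$ for $0\le r\le m+1$. Run AllCuts on $\theta_1,\dots,\theta_m$ with privacy parameter $\varepsilon/2$, obtaining $U_1\supseteq\dots\supseteq U_m$. Set $U_0=P$ and $U_{m+1}=\emptyset$.
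> 2. Give each $x\in U_r\setminus U_{r+1}$ the cell $[\theta_r,\theta_{r+1}]$.
> 3. For $s=1,\dots,\lceil\log_2 n\rceil$, with $\varepsilon_s=\varepsilon/(2s(s+1))$:
>    - For each $x$, compute the pull on $x$ at the midpoint of its cell, and add $\mathrm{Lap}(2/\varepsilon_s)$ noise.
>    - For each cell, let $Q$ be the set of elements that have this cell. Find an upper set of $Q$ with maximum noisy pull. Its elements keep the upper half of the cell, and the rest of $Q$ keeps the lower half.
> 4. Return the function $\hat f$ that maps each element to the left endpoint of its cell.

## 4 Staircase: Cutting One Chain

We first solve an abstract problem on the chain $[p]$.

### 4.1 Arrays and Staircases

An *array* $g$ consists of real numbers $g_r(x)$, for *levels* $r\in[R]$ and points $x\in[p]$, that are nonincreasing in $r$. We write $g_r(S)$ for the sum over $x\in S$, and $g_r(s,t]$ when $S=(s,t]$. The distance between two arrays is

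$$\|g-g'\|=\max_{\rho:[p]\to[R]\text{ nondecreasing}}\ \sum_{x\in[p]}\big|g_{\rho(x)}(x)-g'_{\rho(x)}(x)\big|.$$

A *staircase* is a nondecreasing map $F:[p]\to\{0,\dots,R\}$. Its *cut* at level $r$ is $t_r=|\{x:F(x)<r\}|$, and its regret is

$$\operatorname{reg}(F)=\max_{r\in[R]}\ \max_{0\le t\le p}\big(g_r(t,p]-g_r(t_r,p]\big).$$

### 4.2 An Energy with Constant Sensitivity

Extend the array by $g_0(x)=\max\{g_1(x),0\}$ and $g_{R+1}(x)=\min\{g_R(x),0\}$. For an interval $Q$ and a value $c\in\{0,\dots,R\}$, let

$$\operatorname{up}(Q,c)=\max_{S\text{ suffix of }Q}g_{c+1}(S),\qquad \operatorname{down}(Q,c)=\max_{S\text{ prefix of }Q}\big(-g_c(S)\big).$$

Empty prefixes and suffixes are allowed, so both quantities are nonnegative. They measure how strongly a part of $Q$, placed at value $c$, is pulled one step up or down. The first is nonincreasing in $c$ and the second is nondecreasing.

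A *run* of $F$ is a maximal interval on which $F$ is constant. Consider a run $Q$ with value $c$. Let $c^-$ be the value of the preceding run, or $0$ if there is none. Let $c^+$ be the value of the following run, or $R$ if there is none. For an *allowance* $\alpha>0$, define

$$\begin{aligned}
e^\uparrow(Q)&=\max\{\operatorname{up}(Q,c)-\alpha,\ \operatorname{up}(Q,c^+)\},\\
e^\downarrow(Q)&=\max\{\operatorname{down}(Q,c)-\alpha,\ \operatorname{down}(Q,c^-)\}.
\end{aligned}$$

The *energy* $E_g(F)$ is the sum of $e^\uparrow(Q)+e^\downarrow(Q)$ over all runs. Both terms are nonnegative, and

$$\operatorname{up}(Q,c)-\alpha\le e^\uparrow(Q)\le\operatorname{up}(Q,c),\qquad \operatorname{down}(Q,c)-\alpha\le e^\downarrow(Q)\le\operatorname{down}(Q,c). \tag{2}$$

Each run is forgiven a pull of up to $\alpha$, so splitting a run can lower the energy. Pull that persists beyond a neighboring run is charged in full, so forgiven pulls cannot accumulate at one level. Finally, each point belongs to only one run, which keeps the sensitivity constant.

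### 4.3 Sampling a Staircase

Let $J(F)$ be the number of *jumps* of $F$, that is, of pairs $(x,x+1)$ with $F(x)<F(x+1)$.

> **Algorithm 2: Staircase$(g,\eta)$**
>
> 1. Set $N=(p+1)(R+1)$ and $\alpha=2\ln N/\eta$.
> 2. Return a staircase $F$ with probability proportional to $\omega(F)=N^{-J(F)}\exp(-\eta E_g(F))$.

**Theorem 1.** *For every $\eta>0$, Staircase can be implemented in time polynomial in $p$ and $R$, and it has the following properties.*

*(a) Replacing $g$ by $g'$ changes the probability of any output by a factor of at most $\exp(8\eta\|g-g'\|)$.*

*(b) For every integer $K\ge1$, we have $\Pr[\operatorname{reg}(F)>K\alpha]\le N^{15-K}$. In particular, $\mathbb E\operatorname{reg}(F)\le 34\ln N/\eta$.*

The proof is in Appendix A. Algorithm 2 is an exponential mechanism, but the usual utility bound for such mechanisms would grow with the number of runs. We show instead that a large regret at any one level allows a local repair, which saves more energy than its new jumps cost. The rest of the staircase cancels from the comparison.

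## 5 AllCuts: Combining Chains

By Dilworth's theorem (1950), $P$ can be partitioned into chains $C_1,\dots,C_w$, and bipartite matching finds such a partition. We cut the chains in turn, each time optimizing over the chains that remain.

Fix thresholds $0<\theta_1<\dots<\theta_R<1$. For any $S\subseteq P$, let

$$H_r(S)=g_{\theta_r}(S)-n\cdot\big|\{(x,x'):x<x',\ x\in S,\ x'\notin S\}\big|.$$

Write $C_j^{>t}$ for the chain $C_j$ with its $t$ smallest elements removed.

> **Algorithm 3: AllCuts$(\theta_1,\dots,\theta_R;\varepsilon)$**
>
> 1. Set $\eta=\varepsilon/(32w)$, and $A_r=\emptyset$ for all $r\in[R]$.
> 2. For $j=1,\dots,w$:
>    - For $r\in[R]$ and $0\le t\le|C_j|$, let $V_r(t)=\max_T H_r(A_r\cup C_j^{>t}\cup T)$. Here $T$ ranges over unions of suffixes of $C_{j+1},\dots,C_w$.
>    - Run Staircase with parameter $\eta$ on the array $\hat g_r(t)=V_r(t-1)-V_r(t)$, where $t\in[|C_j|]$. Let $t_1\le\dots\le t_R$ be the resulting cuts.
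>    - Replace each $A_r$ by $A_r\cup C_j^{>t_r}$.
> 3. For each $r$, return the smallest upper set $U_r$ containing $A_r$.

On a total order, this is a single call to Staircase on the original pulls.

**Theorem 2.** *AllCuts is $\varepsilon$-DP and runs in time polynomial in $m$, $n$ and $R$. It returns upper sets $U_1\supseteq\dots\supseteq U_R$ with*

$$\mathbb E\max_{r\in[R]}\operatorname{reg}_{\theta_r}(U_r)\le\frac{1088\,w^2\ln\big((m+1)(R+1)\big)}{\varepsilon}.$$

The proof is in Appendix B. One example may affect many entries of $\hat g$. The main step is to show that its effects telescope along any nondecreasing sequence of levels.

## 6 Performance Analysis

The results of this section are proved in Appendices C and D.

### 6.1 Excess Risk

**Theorem 3.** *PrivIso is $\varepsilon$-DP, runs in time polynomial in $m$ and $n$, and returns a monotone function. For every convex $1$-Lipschitz loss and every dataset, its expected excess risk is*

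$$O\!\left(\frac{w^2\log m}{\varepsilon n}\right).$$

**Corollary 1.** *Fix $w$. For every partial order of width $w$ with $m\ge55w$ elements, all $n\ge2$ and all $\varepsilon\in(0,1]$, the minimax expected excess risk of $\varepsilon$-DP isotonic regression under squared or absolute loss is*

$$\Theta\!\left(\min\left\{1,\frac{\log m}{\varepsilon n}\right\}\right).$$

**Calibration.** Suppose that the labels are binary. A user who acts when the predicted probability $q$ exceeds $\theta$ is evaluated by the cost-sensitive loss

$$\ell_\theta(q,y)=\theta\,\mathbf 1[q>\theta,\ y=0]+(1-\theta)\,\mathbf 1[q\le\theta,\ y=1].$$

Let $\mathcal L_\theta$ denote the corresponding total loss.

**Corollary 2.** *A polynomial-time $\varepsilon$-DP algorithm returns a monotone $\hat f$ with*

$$\mathbb E\sup_{\theta\in[0,1)}\frac1n\Big(\mathcal L_\theta(\hat f)-\min_{f\text{ monotone}}\mathcal L_\theta(f)\Big)=O\!\left(\frac{w^2\log(mn)}{\varepsilon n}\right).$$

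The same bound then holds simultaneously for all probability mixtures of the losses $\ell_\theta$. Such mixtures are the standard representation of proper scoring rules (Schervish, 1989).

### 6.2 Speeding Up PrivIso on Large Domains

For scores stored with $b$ bits we have $m=2^b$, so time polynomial in $m$ is too much. A private reduction of the domain removes this dependence.

**Theorem 4.** *On the total order $[m]$, the privacy and risk guarantees of Theorem 3 can be achieved in time polynomial in $n$ and $\log m$.*

## 7 Related Work

### 7.1 Isotonic Regression

The closest work is that of Ghazi et al. (2022). Step 3 of PrivIso is a variant of their bisection, and the lower bound in Corollary 1 is their packing argument. Their upper bound also covers nonconvex Lipschitz losses, which ours does not. For squared and absolute loss on a total order their algorithm runs in near-linear time, which is faster than ours.

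The decomposition of isotonic regression into threshold problems is classical; see Hochbaum and Queyranne (2003) and Jordan et al. (2022). Each threshold problem is a minimum cut problem (Picard, 1976). The monotonicity properties in Appendix B are instances of the lattice arguments of Topkis (1978).

### 7.2 Selecting Many Thresholds Privately

Staircase is an instance of the exponential mechanism of McSherry and Talwar (2007). Gillenwater et al. (2021) apply one exponential mechanism to a whole sequence of quantiles and sample from it by dynamic programming, as we do. Kaplan et al. (2022) estimate quantiles recursively, with a polylogarithmic overhead in their number. What is new here is the energy and its repair property. Deducing a probability bound from a local repair is a counting argument in the style of Peierls (1936).

### 7.3 Private Partitions

Dwork et al. (2015) partition a line privately into segments containing few examples, and we use their procedure for Theorem 4. PrivTree (Zhang et al., 2016) avoids paying for the depth of a hierarchical partition. Both methods are driven by counts. Pulls can have either sign and can cancel over long intervals, so counts alone do not locate the level sets.

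## 8 Conclusions

For convex losses on orders of bounded width, fitting a monotone function privately has the same worst-case error, up to a constant, as fitting a single threshold. Two questions remain. We do not know whether the factor $w^2$ can be replaced by $w$, or whether the same rate holds for nonconvex Lipschitz losses.

## Appendix A: Proof of Theorem 1

We need two lemmas, one for privacy and one for accuracy.

**Lemma 1.** *For every staircase $F$, we have $|E_g(F)-E_{g'}(F)|\le4\|g-g'\|$.*

*Proof.* The energy of a run $Q$ depends on $\operatorname{up}(Q,c)$, $\operatorname{up}(Q,c^+)$, $\operatorname{down}(Q,c)$ and $\operatorname{down}(Q,c^-)$, and is $1$-Lipschitz in each. Each of them changes by at most $\sum_{x\in Q}|g_\rho(x)-g'_\rho(x)|$, where $\rho$ is $c+1$, $c^++1$, $c$ or $c^-$, respectively.

For each of these four choices, $\rho$ is nondecreasing from run to run. Replacing level $0$ by $1$ and level $R+1$ by $R$ preserves this property and cannot decrease the differences. Each choice therefore contributes at most $\|g-g'\|$ in total. ∎

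**Lemma 2 (Local repair).** *Let $K\ge1$ be an integer, and suppose that $\operatorname{reg}(F)>K\alpha$. Then there are a nonempty interval $X$ and a staircase $F'$ such that $F'=F$ outside $X$, $F'$ takes at most $K+1$ values on $X$, and*

$$E_g(F')\le E_g(F)-(K-5)\alpha.$$

*Proof.* At some level $a\in[R]$, another cut is better than $t:=t_a$ by more than $K\alpha$. Consider the reflection that reverses $[p]$, replaces $F$ by $R-F$, and replaces $g_r$ by $-g_{R+1-r}$. It preserves regret and exchanges $e^\uparrow$ with $e^\downarrow$. We may therefore assume that the better cut lies to the left of $t$.

**Step 1: Best cuts.** Note that $t_{R+1}=p$. For $a\le r\le R+1$, let $u_r$ be the largest maximizer of $u\mapsto g_r(u,t_r]$ over $0\le u\le t_r$. Then

$$g_r(u,u_r]\le0\ \text{ for }u\le u_r,\qquad g_r(u_r,u]\ge0\ \text{ for }u_r\le u\le t_r. \tag{3}$$

For $u\le u_r$ we have $g_{r+1}(u,u_r]\le g_r(u,u_r]\le0$, and hence $u_{r+1}\ge u_r$. By assumption $g_a(u_a,t]>K\alpha$, so $u_a<t$. Since $g_{R+1}\le0$, we have $u_{R+1}=p$. Thus there is a last level $b\in\{a,\dots,R\}$ with $u_b<t$.

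**Step 2: The new staircase.** Set $r_0=a$. As long as $i<K$ and $r_i<b$, let $r_{i+1}$ be the largest $r\in\{r_i+1,\dots,b\}$ such that

$$g_{r_i+1}(u_{r_i+1},u_r]\le\alpha. \tag{4}$$

This is well defined because $r=r_i+1$ qualifies. Let $k\le K$ be the final index, and put

$$h=r_k,\qquad t'=t_{h+1},\qquad X=(u_a,t'].$$

Partition $X$ into $B_i=(u_{r_i},u_{r_{i+1}}]$ for $i<k$ and $B_k=(u_h,t']$. Let $F'=r_i$ on $B_i$, and $F'=F$ outside $X$.

We have $F<a$ to the left of $X$ and $F>h$ to its right. So $F'$ is a staircase, and each nonempty $B_i$ is one of its runs.

Both $t$ and $t'$ are right endpoints of runs of $F$. Let $Q_0$ be the run of $F$ containing $u_a+1$, and let $c_0<a$ be its value. Put $Q_0^-=Q_0\setminus X$, which may be empty, and

$$Y=\operatorname{up}(Q_0^-,c_0),\qquad W=g_{h+1}(u_{h+1},t'].$$

**Step 3: The new energy.** We go through the runs of $F'$ whose energies may differ from those in $F$.

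- *A nonempty $B_i$ with $i<k$ has energy zero.* Since $u_{r_{i+1}}<t\le t_{r_i}$, inequality (3) gives $\operatorname{down}(B_i,r_i)=0$. The optimality of $u_{r_i+1}$ and (4) give
$$\operatorname{up}(B_i,r_i)\le g_{r_i+1}(u_{r_i+1},u_{r_{i+1}}]\le\alpha.$$
The following run has value $c^+\ge r_{i+1}$. By (3), every suffix of $B_i$ has nonpositive sum at level $r_{i+1}$, and hence at all higher levels. So $\operatorname{up}(B_i,c^+)=0$.

- *The run $B_k$.* By (2) and the optimality of $u_{h+1}$, we have $e^\uparrow(B_k)\le W$. Let $Q'=(t_h,t']$, which is either empty or the run of $F$ with value $h$. By (3), $\operatorname{down}(B_k,h)\le\operatorname{down}(Q',h)$. Hence (2) gives $e^\downarrow(B_k)\le e^\downarrow(Q')+\alpha$, where an empty run has energy zero.

- *The run $Q_0^-$, if nonempty.* We have $e^\uparrow(Q_0^-)\le Y$ by (2). Also $e^\downarrow(Q_0^-)\le e^\downarrow(Q_0)$, because $Q_0^-$ is a prefix of $Q_0$ with the same predecessor. Note that $Q_0\ne Q'$, since $c_0<h$.

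- *The run preceding $Q_0$, if any.* The value of its successor does not decrease, so its energy does not increase.

- *The run following $X$, if any.* Only the value of its predecessor changes. By (2), its energy increases by at most $\alpha$.

Let $\Sigma$ be the sum of $e^\uparrow(Q)$ over the runs $Q$ of $F$ that meet $X$. Adding the estimates above gives

$$E_g(F)-E_g(F')\ge\Sigma-Y-W-2\alpha. \tag{5}$$

**Step 4: The old energy.** Let $z=\max\{t,u_{h+1}\}$ and $Z=(u_a,t]\cup(z,t']$. Consider a run $Q$ of $F$ that meets $X$. Assign it the level $\rho=a$ if $Q\subseteq[t]$, and $\rho=h+1$ otherwise. The value of $Q$ is less than $\rho$, and $Q\cap Z$ is a suffix of $Q$.

If $Q$ ends at neither $t$ nor $t'$, its successor also has value $c^+<\rho$. In that case

$$e^\uparrow(Q)\ge\operatorname{up}(Q,c^+)\ge g_\rho(Q\cap Z).$$

For the at most two runs ending at $t$ or $t'$, inequality (2) gives $e^\uparrow(Q)\ge g_\rho(Q\cap Z)-\alpha$. For $Q_0$ we use a different estimate. Joining the best suffix of $Q_0^-$ to $Q_0\cap Z$ shows that

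$$e^\uparrow(Q_0)\ge\operatorname{up}(Q_0,c_0)-\alpha\ge Y+g_a(Q_0\cap Z)-\alpha.$$

Therefore $\Sigma\ge Y+g_a(u_a,t]+g_{h+1}(z,t']-3\alpha$. Substituting into (5) gives

$$E_g(F)-E_g(F')\ge g_a(u_a,t]-g_{h+1}(u_{h+1},z]-5\alpha. \tag{6}$$

**Step 5: The gain.** If $h=b$, then $u_{h+1}\ge t$, so $z=u_{h+1}$. The right side of (6) then exceeds $(K-5)\alpha$.

If $h<b$, then $k=K$ and $z=t$. The maximality of $r_{i+1}$ in (4) gives

$$g_{r_i+1}(u_{r_i+1},u_{r_{i+1}+1}]>\alpha\qquad(0\le i<K).$$

These $K$ intervals partition $(u_{a+1},u_{h+1}]$. Using the optimality of $u_a$ and the monotonicity of the array, we obtain

$$g_a(u_a,t]\ge g_a(u_{a+1},t]>K\alpha+g_{h+1}(u_{h+1},t].$$

Again the right side of (6) exceeds $(K-5)\alpha$. ∎

**Proof of Theorem 1.** By Lemma 1, each weight $\omega(F)$ changes by a factor of at most $\exp(4\eta\|g-g'\|)$, and so does the sum of the weights. This proves (a).

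For (b), assign to each $F$ with $\operatorname{reg}(F)>K\alpha$ one pair $(X,F')$ from Lemma 2. Fix such a pair. Let $J_0$ count the jumps of $F'$ with both points outside $X$, so that $J(F')\le J_0+K+2$. Every $F$ assigned to this pair is determined by its restriction to $X$, and satisfies $J(F)\ge J_0+J(F|_X)$. Summing over all possible restrictions gives

$$\sum_{F|_X}N^{-J(F|_X)}\le(R+1)(1+R/N)^{p-1}\le e(R+1).$$

The staircases assigned to $(X,F')$ thus have total weight at most

$$e(R+1)\,N^{K+2}\exp\big(-\eta(K-5)\alpha\big)\,\omega(F').$$

There are at most $p^2$ intervals $X$. Since $N\ge4$, we have $e(R+1)p^2\le N^3$. Now sum over $X$ and $F'$, divide by the total weight, and use $\eta\alpha=2\ln N$. This yields

$$\Pr[\operatorname{reg}(F)>K\alpha]\le N^{K+5-2(K-5)}=N^{15-K}.$$

Hence $\mathbb E\operatorname{reg}(F)\le\alpha\sum_{K\ge0}\min\{1,N^{15-K}\}\le17\alpha$.

It remains to sample. Encode a run $(s,t]$ with values $c^-,c,c^+$ as an edge from the node $(s,c^-,c)$ to the node $(t,c,c^+)$. Require $c<c^+$ if $t<p$, and $c^+=R$ if $t=p$. Staircases correspond bijectively to paths from nodes $(0,0,c)$ to nodes $(p,c',R)$.

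The weight $\omega$ is a product of edge weights, and the graph is acyclic with $O(p^2R^3)$ edges. A backward pass computes the total weight of the paths from each node. A forward pass then samples a path exactly. ∎

## Appendix B: Proof of Theorem 2

For $r\le r'$ and all $S,S'\subseteq P$, we have

$$H_r(S)+H_{r'}(S')\le H_r(S\cup S')+H_{r'}(S\cap S'). \tag{7}$$

Indeed, the pulls on the right exceed those on the left by $g_{\theta_r}(S'\setminus S)-g_{\theta_{r'}}(S'\setminus S)\ge0$. The number of violated pairs is a directed cut function, and so is submodular.

**Lemma 3.** *Fix an iteration $j$ of AllCuts and the sets $A_1\supseteq\dots\supseteq A_R$ at its start. Then $\hat g_r(t)$ is nonincreasing in $r$. Moreover, replacing one example changes $\hat g$ by at most $4$ in the distance $\|\cdot\|$.*

*Proof.* Call a set *feasible for $(r,t)$* if it appears in the maximum defining $V_r(t)$. Let $r\le r'$, and suppose that $S$ is feasible for $(r,t)$ and $S'$ for $(r',t')$. Then $S\cup S'$ is feasible for $(r,\min\{t,t'\})$, and $S\cap S'$ is feasible for $(r',\max\{t,t'\})$. Applying (7) to maximizers gives

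$$V_r(t)+V_{r'}(t-1)\le V_r(t-1)+V_{r'}(t).$$

This is the first claim.

For the second claim, start from the $n-1$ examples common to the two datasets, keeping the penalty coefficient $n$. It suffices to show that adding one example changes $\hat g$ by at most $2$. If the example is located at $v$, it adds $\kappa_r\mathbf 1[v\in S]$ to $H_r(S)$, where $|\kappa_r|\le1$.

Before the addition, let $V^1_r(t)$ and $V^0_r(t)$ be the maxima of $H_r$ over the feasible sets that do and do not contain $v$, respectively. An empty maximum is $-\infty$. Put $z_r(t)=V^1_r(t)-V^0_r(t)\in[-\infty,\infty]$. For $r\le r'$ and $t\le t'$, inequality (7) gives

$$V^0_r(t)+V^1_{r'}(t')\le V^1_r(t)+V^0_{r'}(t')$$

whenever the left side is finite. Otherwise $z_r(t)=\infty$ or $z_{r'}(t')=-\infty$. In all cases $z_{r'}(t')\le z_r(t)$.

The new example changes $V_r(t)$ by $\phi_r(z_r(t))$, where

$$\phi_r(z)=\max\{z+\kappa_r,0\}-\max\{z,0\},$$

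extended to $\pm\infty$ by continuity. This function is $1$-Lipschitz and is constant on each side of $[-1,1]$. Let $\zeta_r(t)$ be $z_r(t)$ clipped to $[-1,1]$. Then $\hat g_r(t)$ changes by at most $\zeta_r(t-1)-\zeta_r(t)$.

For nondecreasing $\rho$ we have $\zeta_{\rho(t+1)}(t)\le\zeta_{\rho(t)}(t)$. With $p=|C_j|$, it follows that

$$\sum_{t=1}^p\big(\zeta_{\rho(t)}(t-1)-\zeta_{\rho(t)}(t)\big)\le\zeta_{\rho(1)}(0)-\zeta_{\rho(p)}(p)\le2.\qquad∎$$

**Proof of Theorem 2.** The cuts of a staircase are nondecreasing in $r$, so the sets $A_r$ remain nested, and the sets $U_r$ are nested too. By Lemma 3 and Theorem 1(a), each iteration is $32\eta$-DP given the earlier outputs. The $w$ iterations together are $\varepsilon$-DP.

Each $V_r(t)$ can be found by one minimum cut computation. The function $-H_r$ is a cut function plus a linear term, and feasibility is enforced by arcs of infinite capacity.

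For accuracy, let $\bar S$ be the smallest upper set containing $S$. If $S=\bar S$, then $H_r(S)=g_{\theta_r}(S)$. Otherwise

$$H_r(S)\le g_{\theta_r}(S)-n\le g_{\theta_r}(\bar S),$$

because $\sum_x|g_{\theta_r}(x)|\le n$. Every upper set is a union of suffixes of the chains. Hence, in the first iteration, $\max_tV_r(t)$ equals the maximum pull of an upper set at $\theta_r$.

The value $V_r(t_r)$ in one iteration equals $\max_tV_r(t)$ in the next. In the last iteration it equals $H_r(A_r)$ for the final $A_r$, which is at most $g_{\theta_r}(U_r)$. In each iteration $\hat g_r(t,p]=V_r(t)-V_r(p)$, so $\max_tV_r(t)-V_r(t_r)$ is at most the regret of the sampled staircase.

By telescoping, $\max_r\operatorname{reg}_{\theta_r}(U_r)$ is at most the sum of the regrets of the $w$ staircases. Theorem 1(b) bounds its expectation by $34w\ln((m+1)(R+1))/\eta$. ∎

## Appendix C: Excess Risk Analysis

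**Lemma 4.** *Let $Q\subseteq P$, and compute losses, upper sets and regrets within $Q$. Let $0\le\theta_0<\dots<\theta_{R+1}\le1$. Let $Q=U_0\supseteq\dots\supseteq U_{R+1}=\emptyset$ be upper sets with $\operatorname{reg}_{\theta_r}(U_r)\le\Delta$ for all $r\in[R]$. Given a monotone $f:Q\to[\theta_0,\theta_{R+1}]$, define $\tilde f$ by clipping $f(x)$ to $[\theta_r,\theta_{r+1}]$ for $x\in U_r\setminus U_{r+1}$. Then $\tilde f$ is monotone, and*

$$\mathcal L(\tilde f)\le\mathcal L(f)+2\Delta(\theta_{R+1}-\theta_0).$$

*Proof.* Monotonicity holds because $f$ and both clipping endpoints are monotone in $x$. Fix $\theta\in(\theta_r,\theta_{r+1})$, and let $S=\{f>\theta\}$ and $S'=S\cap U_r$. Then $\{\tilde f>\theta\}=S'\cup U_{r+1}$. Passing from $S$ to $S'$ loses a pull of

$$g_\theta(S\setminus U_r)\le g_{\theta_r}(S\setminus U_r)=g_{\theta_r}(S\cup U_r)-g_{\theta_r}(U_r)\le\Delta.$$

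Passing from $S'$ to $S'\cup U_{r+1}$ loses

$$-g_\theta(U_{r+1}\setminus S')\le g_{\theta_{r+1}}(U_{r+1}\cap S')-g_{\theta_{r+1}}(U_{r+1})\le\Delta.$$

The first step is vacuous for $r=0$, and the second for $r=R$. Integrating over $\theta$ and using (1) proves the claim. ∎

**Proof of Theorem 3.** In each round of Step 3, the cells are determined by earlier outputs, and the vector of pulls has $\ell_1$-sensitivity $2$. Since $\sum_s\varepsilon_s\le\varepsilon/2$, the algorithm is $\varepsilon$-DP. Each round needs at most $m$ minimum cut computations.

At all times, if $x\le x'$, then the cell of $x$ equals or lies below that of $x'$. So the output is monotone. Moreover, minimizing $\mathcal L$ over monotone functions that respect the cells splits into independent problems, one for each cell. We track this constrained minimum.

By Lemma 4 and Theorem 2, after Step 2 it exceeds the minimum over all monotone functions by $O(w^2\log m/\varepsilon)$ in expectation.

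At the start of round $s$, the cells have length $2^{1-s}/(m+1)$. The upper set chosen in $Q$ has regret at most the sum of the absolute values of the noise in $Q$. Apply Lemma 4 with $R=1$ to each cell. The expected increase of the constrained minimum in round $s$ is at most

$$2\cdot\frac{2^{1-s}}{m+1}\cdot\frac{2m}{\varepsilon_s}\le\frac{16\,s(s+1)\,2^{-s}}{\varepsilon}.$$

These terms sum to at most $128/\varepsilon$. The final cells have length at most $1/n$, so taking left endpoints adds at most $1$ to the total loss. Dividing by $n$ completes the proof. ∎

**Proof of Corollary 1.** The upper bound follows from Theorem 3 and the fact that both losses are at most $1$.

For the lower bound we repeat the packing argument of Ghazi et al. (2022). Take a chain $v_1<\dots<v_p$ with $p\ge m/w\ge55$, and let

$$k=\min\{\lfloor n/2\rfloor,\ \lfloor\ln p/(4\varepsilon)\rfloor\}\ge1.$$

For $t\in[p-1]$, let $D_t$ consist of $k$ copies of $(v_t,0)$, $k$ copies of $(v_{t+1},1)$, and $n-2k$ copies of $(v_1,0)$. Some monotone function has zero loss on $D_t$.

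The $p-1$ events $\{\hat f(v_t)<1/2\le\hat f(v_{t+1})\}$ are disjoint, so one of them has probability at most $1/(p-1)$ under $D_1$. The corresponding $D_t$ differs from $D_1$ in at most $2k$ examples. Under $D_t$, this event therefore has probability at most

$$\frac{e^{2k\varepsilon}}{p-1}\le\frac{\sqrt p}{p-1}\le\frac12.$$

Outside the event, the total loss is at least $k/4$. The expected excess risk is thus at least $k/(8n)$, which has the stated order for fixed $w$. ∎

**Proof of Corollary 2.** Use the loss $(q-y)^2/2$, whose pulls are $g_\theta(x)=\sum_{i:x_i=x}(y_i-\theta)$. Then

$$\mathcal L_\theta(f)=(1-\theta)\sum_iy_i-g_\theta(\{f>\theta\}).$$

The excess total loss at $\theta$ is therefore $\operatorname{reg}_\theta(\{f>\theta\})$.

Run AllCuts with $R=n$ and $\theta_r=r/(n+1)$. Put $U_0=P$ and $U_{n+1}=\emptyset$, and set $\hat f=\theta_{r+1}$ on $U_r\setminus U_{r+1}$. For $\theta\in[\theta_r,\theta_{r+1})$ we have $\{\hat f>\theta\}=U_r$. Moving from $\theta_r$ to $\theta$ changes the regret of this set by at most $n(\theta-\theta_r)\le1$. Also, $U_0$ has regret zero at $\theta_0=0$. The claim follows from Theorem 2. ∎

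## Appendix D: Proof of Theorem 4

If $m\le n$, Theorem 3 suffices. Otherwise we first apply the private partition of Dwork et al. (2015).

Let $\gamma=\varepsilon/4$ and $\tau=8\ln(2m^2)/\gamma$, and scan $[m]$ from left to right. At the start of each segment, draw a threshold $\tau+\mathrm{Lap}(2/\gamma)$. At each point, add fresh $\mathrm{Lap}(4/\gamma)$ noise to the number of examples in the segment so far. Close the segment when this noisy count reaches the threshold, or when the domain ends.

Each segment is one execution of AboveThreshold, whose stopping position is $\gamma$-DP for queries of sensitivity $1$ (Dwork & Roth, 2014, Theorem 3.23). The probability of a given partition is a product over its segments, and replacing an example affects at most two factors. The partition is therefore $(\varepsilon/2)$-DP.

With probability at least $1-1/m$, all of the at most $2m$ noise variables have magnitude less than $\tau/2$. On this event, every segment but the last contains an example. In addition, every segment contains fewer than $2\tau$ examples outside its last point. If an $(n+2)$-nd segment is ever started, we stop and return the zero function.

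Otherwise, split each segment into its last point and the rest, discarding empty blocks. This gives at most $\min\{m,2n+2\}$ ordered blocks. Run PrivIso with parameter $\varepsilon/2$ on the blocks, and return the resulting piecewise constant function. The whole procedure is $\varepsilon$-DP.

On the event above, replace an optimal monotone function by its minimum on each block. Its ranges on the blocks have total length at most $1$, so its total loss increases by at most $2\tau$. The complementary event contributes at most $n/m\le1$ to the expected excess total loss. Together with Theorem 3, this gives expected excess risk $O(\log m/(\varepsilon n))$.

Finally, the count is constant between consecutive examples. Given the threshold, the closing position within such a gap is geometrically distributed and can be sampled directly. The scan thus takes $O(n)$ sampling steps after sorting, and PrivIso runs on $O(n)$ blocks. ∎
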